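# A short proof that a mixture of two product distributions is learnable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Freund and Mansour that a mixture of two product distributions over binary vectors can be estimated efficiently in KL-divergence. A single estimate covers all targets, however close the components are and however small the mixture coefficient is.

## 1 Introduction

A mixture model explains unlabeled data by a hidden label, which says what component produced each example. If the labels were visible, the components could be estimated by taking averages. Without them the parameters may not even be determined by the distribution. One therefore asks only for a model whose distribution is close to the target, as in the framework of Kearns et al. [KMR+94].

Freund and Mansour [FM99, Theorem 4.15] state that this can be done in polynomial time for a mixture of two product distributions over $n$-bit vectors, when the biases of the bits are bounded away from their extreme values. The output is again such a mixture, and the error is measured by the Kullback-Leibler (KL) divergence. In this work we prove that learnability statement with a different algorithm. We do not need the assumption on the biases. When it holds, we reach divergence $\epsilon$ with $n^2/\epsilon^2$ examples up to logarithmic factors, which is the rate indicated in their proof.

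Much of the work in earlier proofs goes into degenerate targets, where the components nearly coincide or one of them is rare. Our proof avoids this work by one observation. We estimate the difference between the two centers from covariances with the attribute on which the centers differ most. If that largest difference is $d$, the mixture coefficient is $\gamma$, and the covariances have accuracy $\lambda$, then the error is of order $\lambda/(\gamma(1-\gamma)d)$. After clipping, the error is also at most $2d$. We *multiply* the two bounds. The factor $d$ cancels, and $\gamma(1-\gamma)$ times the squared error is $O(\lambda)$. This weighted squared error is exactly what is needed to bound the KL-divergence. So there is no threshold on $d$ or on $\gamma$, and no fallback to a single product distribution. The only outside facts we use are Hoeffding's inequality and the log-sum inequality.

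The other ingredients come from earlier work. The search along a line through the mean is from [FM99], where the line is found by splitting the attributes at random and proving an anti-concentration bound for a random threshold test. The product form of the covariances is classical in latent structure analysis [LH68], and Cryan, Goldberg and Goldberg [CGG01] use covariances to learn the more general two-state evolutionary trees. The plan of our algorithm is that of Feldman, O'Donnell and Servedio [FOS08]: guess a few parameters, solve for the rest from pairwise statistics, round, and select by likelihood. Their analysis, for $k$ components, locates a gap among singular values and treats components of small weight separately. Diakonikolas et al. [DKK+16, Section 8], who also allow corrupted examples, use one method when the centers differ significantly in some attribute and another when they do not.

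The closest precedent for our clipping is the work of Chen and Moitra [CM19]. They express all attributes, with bounded coefficients, in terms of a barycentric spanner [AK08], and the attribute of largest difference is the one-dimensional case of such a spanner. Their analysis then divides according to a condition number, and recurses on conditional distributions when it is bad. The step that replaces these case distinctions here is analogous to the "slow rate" bound for the Lasso, which controls the prediction error with no assumption on the conditioning of the design [BG11, Chapter 6].

Section 2 sets up the model, Section 3 gives the algorithm, and Section 4 contains the entire proof. Appendix A, which is not needed for the main theorem, applies the same step to $k$ components.

## 2 Model and Notation

### 2.1 Notation

We write $x_j$ for coordinate $j$ of a vector $\mathbf{x}$. For $c\ge 0$, let $\mathtt{clip}(c,t)$ be the point of $[-c,c]$ nearest to $t$. On vectors this operation acts coordinatewise. Clipping $t$ does not increase its distance from any point of $[-c,c]$. Logarithms are natural, and $0\log 0=0$.

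We use the two standard inequalities in the following forms.

* *Hoeffding's inequality* [Hoe63]. If $Y$ takes values in an interval of length $B$, then the average of $m$ independent copies of $Y$ differs from $E[Y]$ by more than $\lambda B/2$ with probability at most $2e^{-m\lambda^2/2}$.
* *The log-sum inequality* [CT91]. If $u_b\ge0$ and $v_b>0$ have sums $u$ and $v$, then $u\log(u/v)\le\sum_b u_b\log(u_b/v_b)$.

### 2.2 Product distributions

The product distribution on $\{-1,+1\}^n$ with *center* $\mathbf{q}\in[-1,1]^n$ gives $\mathbf{x}$ the probability $\prod_j(1+q_jx_j)/2$. The mixture $Q=(\mathbf{q}^{(1)},\mathbf{q}^{(2)},\gamma)$ draws a hidden label $b\in\{1,2\}$ with probabilities $\gamma_1=\gamma$ and $\gamma_2=1-\gamma$, and then draws $\mathbf{x}$ from the product distribution with center $\mathbf{q}^{(b)}$. We allow every $\gamma\in[0,1]$, so the names of the components can be exchanged. For another mixture coefficient $g$ we likewise write $g_1=g$ and $g_2=1-g$.

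Let $\mathbf{a}=\gamma\mathbf{q}^{(1)}+(1-\gamma)\mathbf{q}^{(2)}$ be the mean of $Q$, and let $\Delta=\mathbf{q}^{(1)}-\mathbf{q}^{(2)}\in[-2,2]^n$. Then

$$\mathbf{q}^{(1)}=\mathbf{a}+(1-\gamma)\Delta,\qquad \mathbf{q}^{(2)}=\mathbf{a}-\gamma\Delta. \tag{1}$$

### 2.3 Learning Algorithm

A learning algorithm receives $\epsilon,\delta\in(0,1)$ and independent examples from an unknown mixture $Q$. With probability at least $1-\delta$ it must return a mixture $P$ of two product distributions such that

$$KL(Q\|P)=E_Q[\log(Q/P)]\le\epsilon .$$

It is *efficient* if its sample size and running time are polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.

## 3 The Algorithm

### 3.1 Overview

By (1) it is enough to find $\mathbf{a}$, $\gamma$ and $\Delta$. The sample average estimates $\mathbf{a}$. The covariance of two distinct attributes $i$ and $j$ is $\gamma(1-\gamma)\Delta_i\Delta_j$. We therefore guess the attribute $i$ with the largest $|\Delta_i|$, a value $g$ for $\gamma$ and a value $d$ for $\Delta_i$, and solve for every other $\Delta_j$. If the guess is right then $|\Delta_j|\le d$, so we clip the solution to this range. Each guess gives one candidate model, and a second sample chooses among the candidates.

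### 3.2 Description of the algorithm

The algorithm appears in Figure 1. Its parameters are a spacing $\lambda\le 1/10$ with $1/\lambda$ an integer, a margin $\rho\in(0,1]$, and a sample size $m$. They are set in Section 4.4.

> **Procedure `ESTIMATE`**
>
> **Input:** Two independent samples $T_1$ and $T_2$, each of $m$ examples.
>
> 1. Let $\hat a_j$ and $\hat M_{ij}$ be the averages of $x_j$ and $x_ix_j$ over $T_1$. Let $\hat C_{ij}=\hat M_{ij}-\hat a_i\hat a_j$.
> 2. For each $i\in\{1,\dots,n\}$, $g\in\{\lambda,2\lambda,\dots,1-\lambda\}$ and $d\in\{\lambda,2\lambda,\dots,2\}$, set
> $$\hat\Delta_i=d,\qquad \hat\Delta_j=\mathtt{clip}\Big(d,\ \frac{\hat C_{ij}}{g(1-g)d}\Big)\quad(j\ne i),$$
> $$\mathbf{p}^{(1)}=\hat{\mathbf{a}}+(1-g)\hat\Delta,\qquad \mathbf{p}^{(2)}=\hat{\mathbf{a}}-g\hat\Delta .$$
> 3. Turn each triple $(\mathbf{p}^{(1)},\mathbf{p}^{(2)},g)$ into the *candidate*
> $$\big(\mathtt{clip}(1-\rho,\mathbf{p}^{(1)}),\ \mathtt{clip}(1-\rho,\mathbf{p}^{(2)}),\ g\big).$$
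>
> **Output:** A candidate under which $T_2$ is most likely.

Figure 1: The learning algorithm. It forms at most $N=2n/\lambda^2$ candidates.

## 4 Proof of learnability

We show that one triple has small weighted squared error, that its candidate has small divergence, and that the output is almost as good as this candidate.

### 4.1 Estimating the covariances

We call $T_1$ *good* if every $\hat a_j$, and every $\hat M_{ij}$ with $i\neq j$, is within $\lambda$ of its expectation. By Hoeffding's inequality this fails with probability at most $2n^2e^{-m\lambda^2/2}$.

**Lemma 4.1** *If $T_1$ is good, then $|\hat C_{ij}-\gamma(1-\gamma)\Delta_i\Delta_j|\le3\lambda$ for all $i\ne j$.*

**Proof:** Given the label, $x_i$ and $x_j$ are independent. So by (1) their covariance is

$$E[(x_i-a_i)(x_j-a_j)]=\big(\gamma(1-\gamma)^2+(1-\gamma)\gamma^2\big)\Delta_i\Delta_j=\gamma(1-\gamma)\Delta_i\Delta_j .$$

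The covariance also equals $E[x_ix_j]-a_ia_j$. The two terms of $\hat C_{ij}$ estimate these two terms to within $\lambda$ and $2\lambda$. $\square$

### 4.2 Finding a close triple

We say that a triple $(\mathbf{p}^{(1)},\mathbf{p}^{(2)},g)$, with $\mathbf{p}^{(b)}\in\mathbb{R}^n$ and $g_b>0$, is *$\eta$-close* to $Q$ if

$$\gamma_b\le(1+\eta)g_b\ \text{ for every } b,\qquad\text{and}\qquad \sum_b\gamma_b\big(p^{(b)}_j-q^{(b)}_j\big)^2\le\eta\ \text{ for every } j.$$

**Lemma 4.2** *If $T_1$ is good, then one of the triples formed in Step 2 is $20\lambda$-close to $Q$.*

**Proof:** Let $i$ maximize $|\Delta_i|$, and name the components so that $\Delta_i\ge0$. Let $d$ be the smallest value tried in Step 2 with $d\ge\Delta_i$. Let $g$ be a value tried in Step 2 that lies in $[(1-\lambda)\gamma,\ (1-\lambda)\gamma+\lambda]$. There is one, since this is a closed subinterval of $[0,1]$ of length $\lambda$. The interval also contains $\gamma$, so

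$$|d-\Delta_i|\le\lambda,\qquad |g-\gamma|\le\lambda,\qquad g_b\ge(1-\lambda)\gamma_b\quad(b=1,2). \tag{2}$$

Write $w=g(1-g)$. Since $w\le1/4$ and $|w-\gamma(1-\gamma)|\le\lambda$, we have $|wd-\gamma(1-\gamma)\Delta_i|\le\lambda/4+2\lambda$. Multiplying by $|\Delta_j|\le2$ and using Lemma 4.1 gives $|\hat C_{ij}-wd\Delta_j|\le8\lambda$ for $j\ne i$.

By the choice of $i$, the true value $\Delta_j$ lies in the interval $[-d,d]$ to which we clip. Therefore we have both

$$|\hat\Delta_j-\Delta_j|\le\frac{8\lambda}{wd}\qquad\text{and}\qquad|\hat\Delta_j-\Delta_j|\le 2d .$$

The product of the two bounds gives

$$w\,(\hat\Delta_j-\Delta_j)^2\le16\lambda. \tag{3}$$

By (2), this holds for $j=i$ as well.

Now fix $j$ and let $e_b=p^{(b)}_j-q^{(b)}_j$. Then $e_1-e_2=\hat\Delta_j-\Delta_j$. Also $g_1e_1+g_2e_2=(\hat a_j-a_j)+(\gamma-g)\Delta_j$, which is at most $3\lambda$ in absolute value. A second moment is the squared mean plus the variance, so by (3),

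$$g_1e_1^2+g_2e_2^2=(g_1e_1+g_2e_2)^2+w(e_1-e_2)^2\le9\lambda^2+16\lambda\le17\lambda .$$

Since $\gamma_b\le g_b/(1-\lambda)$ and $\lambda\le1/10$, both conditions of $20\lambda$-closeness follow. $\square$

### 4.3 Maximum Likelihood

Let $\tau=0$ if the true centers lie in $[-1+\rho,1-\rho]^n$, and let $\tau=\rho$ otherwise.

**Lemma 4.3** *If a triple is $\eta$-close to $Q$, then its candidate $P$ satisfies $KL(Q\|P)\le n(2\eta+\tau^2)/\rho$.*

**Proof:** Let $kl(q,r)$ be the divergence between two $\pm1$ variables with means $q$ and $r$. For $|r|\le1-\rho$, the inequality $\log t\le t-1$ gives

$$kl(q,r)\le\frac{(1+q)^2}{2(1+r)}+\frac{(1-q)^2}{2(1-r)}-1=\frac{(q-r)^2}{1-r^2}\le\frac{(q-r)^2}{\rho}.$$

Let $r^{(b)}_j=\mathtt{clip}(1-\rho,p^{(b)}_j)$. This clipping can increase the distance from $q^{(b)}_j$ only if $q^{(b)}_j$ lies beyond the endpoint to which we clip, and then the new distance is at most $\tau$. Hence $(r^{(b)}_j-q^{(b)}_j)^2\le(p^{(b)}_j-q^{(b)}_j)^2+\tau^2$.

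Both $Q(\mathbf{x})$ and $P(\mathbf{x})$ are sums over the label $b$. Apply the log-sum inequality to them, and add over $\mathbf{x}$. Since the components are product distributions, we get

$$KL(Q\|P)\le\sum_b\gamma_b\log\frac{\gamma_b}{g_b}+\sum_j\sum_b\gamma_b\,kl\big(q^{(b)}_j,r^{(b)}_j\big)\le\eta+\frac{n(\eta+\tau^2)}{\rho}.$$

The lemma follows, as $n/\rho\ge1$. $\square$

**Lemma 4.4** *Fix $T_1$. With probability at least $1-2Ne^{-m\lambda^2/2}$ over $T_2$, the output $\hat P$ satisfies $KL(Q\|\hat P)\le KL(Q\|P)+2n\lambda/\rho$ for every candidate $P$.*

**Proof:** Every candidate has $P(\mathbf{x})\ge(\rho/2)^n$, so its log-loss $-\log P(\mathbf{x})$ lies in $[0,2n/\rho]$. By Hoeffding's inequality, with the stated probability the average log-loss of every candidate on $T_2$ is within $n\lambda/\rho$ of its expectation. That expectation is $KL(Q\|P)+E_Q[-\log Q]$, whose second term does not depend on $P$. The output minimizes the average log-loss, and the claim follows. $\square$

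### 4.4 Putting it all together

**Theorem 4.5** *Let $Q$ be any mixture of two product distributions on $\{-1,+1\}^n$. Run* `ESTIMATE` *with*

$$\rho=\frac{\epsilon}{2n},\qquad \frac1\lambda=\Big\lceil\frac{84n}{\rho\epsilon}\Big\rceil,\qquad m=\Big\lceil\frac{2}{\lambda^2}\log\frac{2(n^2+N)}{\delta}\Big\rceil .$$

*With probability at least $1-\delta$ it returns a mixture $\hat P$ of two product distributions with $KL(Q\|\hat P)\le\epsilon$. Its sample size and running time are polynomial in $n$, $1/\epsilon$ and $\log(1/\delta)$.*

*If all $|q^{(b)}_j|\le1-\alpha$ for a given $\alpha>0$, then the same guarantee holds with $\rho=\alpha$, and the sample size is $O\big(\frac{n^2}{\alpha^2\epsilon^2}\log\frac{n}{\alpha\epsilon\delta}\big)$.*

**Proof:** Except with probability $2(n^2+N)e^{-m\lambda^2/2}\le\delta$, the sample $T_1$ is good and the conclusion of Lemma 4.4 holds. Then Lemmas 4.2, 4.3 and 4.4 give

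$$KL(Q\|\hat P)\le\frac{42n\lambda}{\rho}+\frac{n\tau^2}{\rho}.$$

The first term is at most $\epsilon/2$. The second is at most $n\rho=\epsilon/2$ for the first choice of $\rho$, and is zero for the second.

The algorithm uses $2m$ examples. Step 1 takes $O(n^2m)$ arithmetic operations, and each of the at most $N$ candidates takes $O(nm)$ operations to form and evaluate. The total is $O(n^2m/\lambda^2)$. We may take $\epsilon$ and $\alpha$ rational. All the numbers computed, including the likelihoods, are then rationals of polynomial length. $\square$

## References

[AK08] Baruch Awerbuch and Robert Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

[BG11] Peter Bühlmann and Sara van de Geer. *Statistics for High-Dimensional Data.* Springer, 2011.

[CGG01] Mary Cryan, Leslie Ann Goldberg, and Paul W. Goldberg. Evolutionary trees can be learned in polynomial time in the two-state general Markov model. *SIAM Journal on Computing*, 31(2):375–397, 2001.

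[CM19] Sitan Chen and Ankur Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In *Proceedings of the 51st Annual ACM Symposium on Theory of Computing*, 2019. arXiv:1803.06521.

[CT91] Thomas M. Cover and Joy A. Thomas. *Elements of Information Theory.* Wiley, 1991.

[DKK+16] Ilias Diakonikolas, Gautam Kamath, Daniel M. Kane, Jerry Li, Ankur Moitra, and Alistair Stewart. Robust estimators in high dimensions without the computational intractability. In *Proceedings of the 57th Annual IEEE Symposium on Foundations of Computer Science*, 2016. arXiv:1604.06443.

[FM99] Yoav Freund and Yishay Mansour. Estimating a mixture of two product distributions. In *Proceedings of the Twelfth Annual Conference on Computational Learning Theory*, pages 53–62, 1999. Numbering follows the version of March 1, 1999.

[FOS08] Jon Feldman, Ryan O'Donnell, and Rocco A. Servedio. Learning mixtures of product distributions over discrete domains. *SIAM Journal on Computing*, 37(5):1536–1564, 2008.

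[Hoe63] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[KMR+94] Michael Kearns, Yishay Mansour, Dana Ron, Ronitt Rubinfeld, Robert E. Schapire, and Linda Sellie. On the learnability of discrete distributions. In *Proceedings of the 26th Annual ACM Symposium on Theory of Computing*, pages 273–282, 1994.

[LH68] Paul F. Lazarsfeld and Neil W. Henry. *Latent Structure Analysis.* Houghton Mifflin, 1968.

## A More than two components

For $k$ components, the algorithm of [FOS08] takes time $(n/\epsilon)^{O(k^3)}$. That of [CM19] has exponent $O(k^2)$, measures the error in total variation, and may output more than $k$ components. The argument behind (3) gives the smaller exponent with $k$ components in the output, again with no case analysis.

**Theorem A.1** *For $k\ge2$, there is an algorithm that, given examples from any mixture $Q$ of $k$ product distributions on $\{-1,+1\}^n$, returns with probability at least $1-\delta$ a mixture $\hat P$ of $k$ product distributions with $KL(Q\|\hat P)\le\epsilon$. It uses $\mathrm{poly}(n,k,1/\epsilon,\log(1/\delta))$ examples and time $(nk/\epsilon)^{O(k^2)}\,\mathrm{poly}(\log(1/\delta))$.*

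**Proof:** The definition of closeness and the proofs of Lemmas 4.3 and 4.4 apply unchanged when $b$ ranges over $\{1,\dots,k\}$ and $N$ bounds the number of candidates. We only have to replace Step 2. Assume $k\lambda\le1/2$.

We first describe the right guess. Let $\mathbf{u}_j\in[-1,1]^k$ be $(q^{(1)}_j,\dots,q^{(k)}_j)$ with each entry rounded to a nearest multiple of $\lambda$. Round each $(1-k\lambda)\gamma_b$ up to a positive multiple $g_b$ of $\lambda$, and then increase $g_1$ to make the sum one. Then $\gamma_b\le(1+2k\lambda)g_b$ and $\sum_b|g_b-\gamma_b|\le2k\lambda$. Write $\langle\mathbf{u},\mathbf{v}\rangle_g=\sum_bg_bu_bv_b$. For $i\ne j$ we have $E[x_ix_j]=\sum_b\gamma_bq^{(b)}_iq^{(b)}_j$, so if $T_1$ is good then

$$|\langle\mathbf{u}_i,\mathbf{u}_j\rangle_g-\hat M_{ij}|\le2k\lambda+2\lambda+\lambda\le4k\lambda. \tag{4}$$

Among the vectors $\mathbf{u}_j$ choose a basis $(\mathbf{u}_i)_{i\in J}$ of their span whose parallelepiped has the largest volume. This is the barycentric spanner of [AK08]. By Cramer's rule, every $\mathbf{u}_j$ lies in

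$$Z=\Big\{\sum_{i\in J}c_i\mathbf{u}_i:\ |c_i|\le1\Big\}.$$

The new Step 2 tries every set $J$ of at most $k$ attributes, and every grid value of $(g_b)$ and $(\mathbf{u}_i)_{i\in J}$. There are at most $N=(n+1)^k(3/\lambda)^{k^2+k}$ guesses. For $j\in J$ it sets $\mathbf{p}_j=\mathbf{u}_j$. For $j\notin J$ it finds, by linear programming, a point $\mathbf{p}_j\in Z$ with $|\langle\mathbf{u}_i,\mathbf{p}_j\rangle_g-\hat M_{ij}|\le4k\lambda$ for all $i\in J$, and it discards the guess if there is none. Entry $b$ of $\mathbf{p}_j$ serves as $p^{(b)}_j$.

By (4) the right guess is not discarded. For this guess, $\mathbf{v}=\mathbf{p}_j-\mathbf{u}_j$ obeys two bounds. It satisfies $|\langle\mathbf{u}_i,\mathbf{v}\rangle_g|\le8k\lambda$ for $i\in J$, and it equals $\sum_{i\in J}c_i\mathbf{u}_i$ with $|c_i|\le2$. Multiplying them,

$$\langle\mathbf{v},\mathbf{v}\rangle_g=\sum_{i\in J}c_i\langle\mathbf{u}_i,\mathbf{v}\rangle_g\le16k^2\lambda .$$

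Since $\gamma_b\le 2g_b$, we get $\sum_b\gamma_b(p^{(b)}_j-q^{(b)}_j)^2\le4\langle\mathbf{v},\mathbf{v}\rangle_g+2\lambda^2\le65k^2\lambda$. Thus the right guess gives parameters that are $65k^2\lambda$-close to $Q$.

Take $\rho=\epsilon/(2n)$, $1/\lambda=\lceil262k^2n/(\rho\epsilon)\rceil$, and $m$ as in Theorem 4.5 with the new $N$. By Lemmas 4.3 and 4.4, with probability at least $1-\delta$,

$$KL(Q\|\hat P)\le n(130k^2\lambda+2\lambda+\rho^2)/\rho\le\epsilon .$$

The sample size is polynomial because $m$ depends on $N$ only through $\log N$. The running time is $N$ times a polynomial in $n$, $k$, $1/\epsilon$ and $\log(1/\delta)$. $\square$
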